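# Hardy–Weinberg Equilibrium and False Discoveries in Genome Wide Association Studies: Error Control under Arbitrary Population Stratification

Claude

*Autonomous unpublished manuscript*

**Running title:** HWE as Protection against Stratification

## Summary

Case-control genome wide association studies (GWASs) check Hardy–Weinberg equilibrium (HWE) in controls to guard against false positives, of which population stratification is a principal source. We determine how much protection HWE can give. The strata are unobserved and arbitrary in number, dimension and allele frequencies. For error control we assume only random mating within strata and a bound on the variance of the relative risk across strata, which the prevalence always supplies.

For a single nucleotide polymorphism (SNP) taken alone there is almost no protection: with $N$ individuals, any valid test needs a noncentrality of order $\sqrt N$. For a list of SNPs, pooled HWE deviations give a finite-sample bound on the proportion of false discoveries. If $s$ of $m$ SNPs are associated and the population happens to be homogeneous, the necessary and sufficient noncentrality is the larger of $2\log(m/s)$ and a term of order $\sqrt{N/s}$. For polygenic traits, robustness to arbitrary stratification therefore costs nothing to first order. A multilocus version, based on exhaustive search, also recovers almost all causal SNPs in strongly structured populations, with the order of sample size needed without any structure.

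## 1 Introduction

If allele frequencies and disease risk both vary between the strata of a population, a SNP can be associated with a disease although it is unrelated to it within every stratum. Three kinds of remedy are in use.

- Family designs exploit Mendelian transmission (Spielman et al., 1993; Bates et al., 2020). They are valid under any stratification but require relatives.
- Genomic control and LD score regression estimate the average inflation of the test statistics (Devlin and Roeder, 1999; Bulik-Sullivan et al., 2015). They do not cover structure that is concentrated on the top-ranked SNPs.
- The structure can be modelled by principal components, mixed models, factor models or haplotype models (Price et al., 2006; Kang et al., 2010; Song et al., 2015; Sesia et al., 2021). Validity then depends on the fitted model, and standard corrections can fail (Mathieson and McVean, 2012).

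Stratification also leaves a trace that needs no model for the structure, namely a deficit of heterozygotes (Wahlund, 1928). This is one reason for discarding SNPs that depart from HWE in controls. Boehringer and Holzmann (2026) replace the arbitrary cutoff in this practice by a test of association conditional on the control HWE statistic. Their null hypothesis is that cases and controls have the same genotype distribution. Stratification violates this hypothesis, so their theory leaves open whether HWE can in fact prevent such false positives, and at what price.

We answer this question with three results.

1. The HWE deviations pooled over a list of SNPs bound its false discovery proportion in finite samples, under arbitrary stratification and linkage disequilibrium (Theorem 1).
2. In a homogeneous population, a procedure with such a guarantee can find most of $s$ associated SNPs precisely when their noncentrality exceeds
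$$\max\big\{2\log(m/s),\ \Theta(\sqrt{N/s})\big\}.\tag{1}$$
The pooled procedure attains this threshold and no valid procedure beats it (Theorem 2).
3. A procedure based on HWE for multilocus scores has the same guarantee (Theorem 3). For a polygenic trait with generic effects, it recovers all but a small fraction of the causal SNPs from $O(s\log(em/s))$ individuals in a wide class of structured populations. The structure at the null SNPs is unrestricted (Theorem 4).

Several ingredients have a history. Wacholder et al. (2000) quantify stratification bias, and Deng et al. (2001) find that the HWE test at one locus usually has little power to detect admixture. Lee (2003) uses a panel of SNPs to detect stratification, and Yengo et al. (2018) correlate polygenic scores from separate chromosomes to measure assortative mating. Neither gives error control for association. The first term in (1) is the known boundary without confounding (Arias-Castro and Chen, 2017; Gao, 2019). The second corresponds to the detection limit for structure described by Patterson et al. (2006), applied to $s$ markers.

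Among general methods for hidden confounding, spectral deconfounding and its extensions require confounders that affect many predictors (Ćevid et al., 2020; Guo et al., 2022; Wang and Shah, 2025). Closest in spirit is the work of Zheng et al. (2021), who bound the bias for multiple treatments by a Cauchy–Schwarz argument, assuming an identifiable Gaussian model for the confounder. Here the two gametes of an individual take the place of that model. We know of no earlier procedure for unrelated individuals that controls false discoveries while leaving the strata and their allele frequencies unrestricted.

Section 2 contains the model and the results, Section 3 a numerical illustration and Section 4 a discussion. Proofs are collected in the appendix.

## 2 False discovery control under stratification

### 2.1 The stratified population

An individual has a stratum $Z$, two gametes $H,H'\in\{0,1\}^m$ and a disease indicator $Y$. The stratum is unobserved, takes values in an arbitrary measurable space, and may comprise ancestry and environment. The genotypes are $G=H+H'$, and $p_j(Z)=E(H_j\mid Z)$ is the frequency of allele 1 at SNP $j$ in the stratum. Let $K=P(Y=1)>0$ be the prevalence and $w(Z)=P(Y=1\mid Z)/K$ the relative risk of the stratum. We assume:

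**(A1)** Given $Z$, the gametes $H$ and $H'$ are independent and identically distributed.

**(A2)** $\operatorname{Var}w(Z)\le\Gamma$ for a known $\Gamma>0$.

Since $0\le w\le1/K$ and $Ew=1$, (A2) always holds with $\Gamma=1/K-1$. Some bound is unavoidable, because otherwise all cases could come from a stratum too rare to appear among the controls.

The SNPs outside a set $\mathcal C$ are *null*: their alleles are jointly independent of $Y$ given $Z$. If SNPs are independent within strata, $\mathcal C$ can be taken as the set of causal SNPs. In general it also contains SNPs in linkage disequilibrium with causal variants. Let $\mathcal P_\Gamma$ be the class of all such populations, each with its set $\mathcal C$.

We observe $N_1$ controls drawn at random from the population and $N_2$ cases drawn given $Y=1$, all independently. Put $N=N_1+N_2$ and $c=N_1/N$. A list $R$ of SNPs has false discovery proportion $\mathrm{FDP}(R)=|R\setminus\mathcal C|/\max(|R|,1)$. For fixed $q,\alpha\in(0,1)$ we call a procedure *valid* if its list satisfies
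$$P\big(\mathrm{FDP}(R)>q\big)\le\alpha\quad\text{throughout }\mathcal P_\Gamma .$$

For a function $g$ of one gamete, define its association and its HWE deviation by
$$\Delta(g)=E\big(g(H)\mid Y=1\big)-Eg(H),\qquad D(g)=\operatorname{Cov}\big(g(H),g(H')\big).$$

**Lemma 1.** *Let $\bar g(Z)=E(g(H)\mid Z)$. Then $D(g)=\operatorname{Var}\bar g(Z)\ge0$. If $g$ depends only on null SNPs, then $\Delta(g)^2\le\Gamma D(g)$.*

The first claim follows from (A1). For the second, conditional independence gives $\Delta(g)=\operatorname{Cov}(\bar g(Z),w(Z))$, and the Cauchy–Schwarz inequality applies.

For SNP $j$, let $\rho_{1,j}$ and $\rho_{2,j}$ be the allele frequencies in controls and cases. As in Boehringer and Holzmann (2026), write the heterozygote frequency in controls as $2\rho_{1,j}(1-\rho_{1,j})(1+\eta_{1,j})$. With
$$\Delta_j=\rho_{2,j}-\rho_{1,j},\qquad D_j=-\eta_{1,j}\,\rho_{1,j}(1-\rho_{1,j}),$$
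Lemma 1 reads
$$D_j\ge0\ \text{ for all }j,\qquad \Delta_j^2\le\Gamma D_j\ \text{ for null }j.\tag{2}$$
Thus every spurious association comes with a heterozygote deficit, and deficits at different SNPs cannot cancel.

### 2.2 A pooled HWE bound

Set aside $n\ge2$ pairs of controls. The remaining controls and the cases form the *discovery sample*. Let $M=\min(N_1-2n,N_2)\ge2$. In the discovery sample compute the allele frequency difference $\hat\Delta_j$, the unbiased sample variances $\hat v_{i,j}$ of $G_j/2$ in the two groups, and
$$\hat\sigma_j^2=\frac{\hat v_{1,j}}{N_1-2n}+\frac{\hat v_{2,j}}{N_2}.$$
Fix $\tau\in(0,1)$ and let $h_m=\sum_{i=1}^m1/i$. For lists of length $r$ we use the lower confidence bounds
$$\ell_j(r)=|\hat\Delta_j|-\hat\sigma_j\sqrt{2L_r}-\frac{4L_r}{M-1},\qquad L_r=\log\frac{4mh_m}{\tau r}.$$

Let $R$ be any list computed from the discovery sample, and put $d=\min_{j\in R}\ell_j(|R|)$. A reserved pair scores $1/2$ at a SNP if its members are opposite homozygotes, $-1/4$ if both are heterozygous, and $0$ otherwise. This contrast is familiar from kinship estimation (Manichaikul et al., 2010). Let $U_k$ be the average score of pair $k$ over the SNPs in $R$. With $\bar U$ and $\hat v_U$ the mean and unbiased sample variance of $U_1,\dots,U_n$, set
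$$D^+=\bar U+\sqrt{\frac{2\hat v_U\log(4/\alpha)}{n}}+\frac{7\log(4/\alpha)}{3(n-1)},\qquad \mathrm{FDP}^+=\frac{2\tau}{\alpha}+\frac{\Gamma D^+}{d^2}.\tag{3}$$
If $R$ is empty or $d\le0$, set $\mathrm{FDP}^+=\infty$. The *pooled procedure* reports $R$ if $\mathrm{FDP}^+\le q$, and nothing otherwise.

**Theorem 1.** *Throughout $\mathcal P_\Gamma$, $\mathrm{FDP}(R)\le\mathrm{FDP}^+$ with probability at least $1-\alpha$. In particular, the pooled procedure is valid.*

**Remark 1.** The list may come from any method, including a mixed model. The proof uses (A1) only through (2). It therefore also covers heterozygote deficits within strata, such as those caused by inbreeding, since these only increase $D_j$.

### 2.3 Power

To isolate the price of validity, suppose that the population is homogeneous but not known to be so. Let $v_{i,j}$ be the variance of $G_j/2$ in group $i$, and put $\sigma_j^2=v_{1,j}/N_1+v_{2,j}/N_2$. Then $\Delta_j^2/\sigma_j^2$ is the noncentrality of the usual test for a difference in allele frequency.

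Let $\mathcal A(s,\lambda)$ consist of the populations with constant $Z$, independent SNPs and all $\rho_{1,j}\in[\rho_0,1-\rho_0]$, in which $|\mathcal C|=s$ and $\Delta_j^2/\sigma_j^2\ge\lambda$ for $j\in\mathcal C$. The penetrance is otherwise arbitrary. The power of a procedure with reported list $R$ is
$$\Pi=\inf_{\mathcal A(s,\lambda)}E|R\cap\mathcal C|/s .$$
We keep $q,\alpha,\Gamma$, $\rho_0\in(0,1/2)$ and $\kappa\in(0,1)$ fixed. We let $m\to\infty$ with $\log m=o(N)$, $1\le s\le m^{1-\kappa}$, and $c$ bounded away from $0$ and $1$.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there are constants $c_0,C_0>0$ with the following properties.*

*(a) There is a version of the pooled procedure, not depending on $s$ or $\lambda$, for which $\liminf\Pi\ge1-\varepsilon$ whenever*
$$\lambda\ge\max\big\{(2+\varepsilon)\log(m/s),\ C_0\sqrt{N/s}\big\}.$$

*(b) Every valid procedure, even one that observes the gametes of all individuals, has $\limsup\Pi\le\alpha+\varepsilon$ whenever*
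$$\lambda\le\max\big\{(2-\varepsilon)\log(m/s),\ c_0\sqrt{N/s}\big\}.$$

*(c) Every procedure with family-wise error rate at most $\alpha$ throughout $\mathcal P_\Gamma$ has $\limsup\Pi\le\alpha+\varepsilon$ whenever $\lambda\le c_0\sqrt N$, whatever the value of $s$.*

**Remark 2.** The barrier $2\log(m/s)$ applies even if homogeneity is known. It dominates in (1) when $s\gg N/\log^2m$. In particular, suppose that $s\lambda/N$, which measures the variance explained by the associated SNPs, stays bounded away from zero. Then $\lambda\to\infty$ implies $\lambda\gg\sqrt{N/s}$, and validity under arbitrary stratification is free to first order.

**Remark 3.** For $\log m\ll\lambda\ll\sqrt N$, the proof of (c) gives two populations whose data distributions merge in total variation. A given SNP is causal in one and null in the other. Any method that reports it in the first also reports it in the second. No HWE cutoff, and no continuous correction such as the conditional test of Boehringer and Holzmann, can therefore protect individual SNPs against stratification while retaining its usual power. In this range a long list can be certified although none of its members can.

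**Remark 4.** The lower bounds hold for every $\Gamma>0$, however small. When the barrier $\sqrt{N/s}$ dominates, it also persists if the prevalence is fixed and known (end of Section A.3).

### 2.4 Structured populations

If the population really is structured, the pooled procedure remains valid but may report nothing. We now apply Lemma 1 to multilocus scores, which can be chosen orthogonal to the structure.

This requires gametes. If SNPs are independent within strata and the penetrance depends on the gametes only through $G$, genotypes suffice: ordering the two alleles at each SNP at random reproduces the law of $(Z,H,H',Y)$.

We use $N_*=\min(N_1,N_2)$ individuals from each group. For a set $T$ of $t\ge1$ SNPs, let $\mathcal G_T$ be the class of clipped scores
$$g(h)=\min\Big\{1,\Big(a_0+\sum_{j\in T}a_jh_j\Big)_+\Big\},\qquad a_0,a_j\in\mathbb R .$$
Let $\hat\Delta(g)$ and $\hat D(g)$ be the plug-in estimates, the latter computed in controls. Put
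$$S_t=\sum_{i\le t+1}\binom{N_*}{i},\qquad e_t^2=\frac{32}{N_*}\log\Big(\frac{2^{t+4}}{\alpha}\binom mt S_t^2\Big).$$
We *reject* $T$ if some $g\in\mathcal G_T$ is more strongly associated than its HWE deviation can explain:
$$|\hat\Delta(g)|>2e_t+\sqrt{\Gamma\,\big(\hat D(g)+3e_t\big)_+}.\tag{4}$$
The empty set is never rejected. Following Genovese and Wasserman (2006) and Goeman and Solari (2011), let $V^+(R)$ be the size of the largest subset of $R$ that is not rejected. The *multilocus procedure* reports a list $\hat R$ that maximizes $q|R|-V^+(R)$.

**Theorem 3.** *Throughout $\mathcal P_\Gamma$, with probability at least $1-\alpha$, we have $|R\setminus\mathcal C|\le V^+(R)$ simultaneously for all lists $R$. In particular, the multilocus procedure is valid.*

For its power, suppose that SNPs are independent given $Z$ and that $|\mathcal C|=s$. Consider the logistic penetrance
$$f=P(Y=1\mid Z,H,H')=\Big(1+\exp\Big\{-\mu(Z)-s^{-1/2}\sum_{j\in\mathcal C}\xi_jG_j\Big\}\Big)^{-1}.\tag{5}$$
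The function $\mu$ is the confounding effect of the stratum. The factor $s^{-1/2}$ keeps the genetic variance within strata of constant order.

**Theorem 4.** *For $\varepsilon\in(0,1)$ and $B\ge4$ there is $\delta>0$, depending only on $\varepsilon,B,q,\alpha$ and $\Gamma$, with the following property. Suppose that $s\ge1/\delta$ and:*

*(i) There is a function $\bar Z$ of $Z$ with at most $\delta s$ values such that $\bar p_j=E(p_j(Z)\mid\bar Z)$ satisfies*
$$\bar p_j(1-\bar p_j)\ge\frac1B\quad(j\in\mathcal C),\qquad\frac1s\sum_{j\in\mathcal C}E\big(p_j(Z)-\bar p_j\big)^2\le\delta .$$

*(ii) $N_*\ge\delta^{-1}s\log(em/s)$.*

*Draw the effects $\xi_j$ independently from densities on $[-B,B]$ that are bounded by $B$. Then, outside a set of effect vectors of probability at most $e^{-\delta s}$,*
$$P\big(|\hat R\setminus\mathcal C|+|\mathcal C\setminus\hat R|\le\varepsilon s\big)\ge1-\alpha$$
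*for every function $\mu$ for which (A2) holds and $Ef(1-f)\ge1/B$.*

**Remark 5.** The procedure knows neither $s$ nor $\bar Z$, and $\mu$ may be chosen adversarially given the effects. Condition (i) concerns only the causal SNPs. For common variants and large $s$ it covers:

- structure of any form and dimension with mean $F_{ST}$ at most $4\delta$, taking $\bar Z$ constant;
- up to $\delta s$ strongly differentiated subpopulations;
- admixture of a fixed number of ancestral populations, taking for $\bar Z$ the rounded admixture proportions.

Some restriction is needed for power. If $p_j(Z)\in\{0,1\}$, the genetic effects in (5) can be absorbed into $\mu$.

**Remark 6.** For $s=o(m)$ the number of cases in (ii) is of optimal order, even without stratification. Take constant $Z$, all allele frequencies equal to $1/2$, and $\mathcal C$ uniformly distributed. Since $K\ge Ef(1-f)\ge1/B$, the data have density at most $B^{N_2}$ with respect to a law that does not depend on $\mathcal C$. Any procedure thus makes at most $s/2$ errors with probability no larger than
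$$B^{N_2}\sum_{i\le s/2}\binom mi\Big/\binom ms\le B^{N_2}(2es/m)^{s/2}.$$

## 3 Numerical illustration

Table 1 evaluates the stratification term in (3) for $r$ unlinked SNPs in HWE with allele frequency $\rho=0.3$. We take $\alpha=0.05$ and $d=0.04$, which corresponds to an allelic odds ratio of about $1.2$. The entries are not simulations. They replace $\bar U$ and $\hat v_U$ by their expectations, $0$ and $3\rho^2(1-\rho)^2/(4r)$.

**Table 1.** Values of $D^+/d^2$.

| Reserved pairs $n$ | $r=1$ | $r=10$ | $r=100$ |
|---|---|---|---|
| 50,000 | 1.63 | 0.60 | 0.28 |
| 200,000 | 0.78 | 0.27 | 0.11 |

If the relative risk has standard deviation at most $0.5$ across strata, then $\Gamma=0.25$. For $r=100$ the stratification term is then about 7% and 3%, respectively. The value $\Gamma=9$ obtained from a prevalence of $0.1$ alone is too large to be informative at these sample sizes. In practice (3) is best reported as a function of $\Gamma$.

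## 4 Discussion

HWE is usually examined one SNP at a time, and in that form it cannot exclude stratification. By (2), a spurious allele frequency difference $\Delta$ need only produce a disequilibrium of order $\Delta^2$, while the sampling error is of order $N^{-1/2}$. Pooling over $s$ discoveries reduces this error to $(Ns)^{-1/2}$. Theorem 2 shows that no other use of the data improves on the resulting rate. For polygenic traits this is enough to give lists of SNPs from unrelated individuals a guarantee under arbitrary stratification.

The results have limits. Assumption (A1) excludes heterozygote excess, which can arise from genotyping error or from systematic mating between populations, and which could mask a deficit. Effects of parental genotypes on the offspring's environment are not covered. The controls must represent the population, and the power theorems assume independent SNPs within strata.

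Finally, the multilocus procedure requires exhaustive search and its constants are conservative. Theorem 4 establishes what is statistically possible. Whether its guarantee can be achieved in polynomial time remains open.

## A Supplementary appendix

### A.1 Proof of Theorem 1

We use Theorems 10 and 4 of Maurer and Pontil (2009). For $k\ge2$ i.i.d. variables in $[0,1]$ with variance $v$, sample mean $\bar X$ and unbiased sample variance $\hat v$, each of the following holds with probability at least $1-\beta$:
$$\sqrt v\le\sqrt{\hat v}+\sqrt{\frac{2\log(1/\beta)}{k-1}},\tag{6}$$
$$EX\le\bar X+\sqrt{\frac{2\hat v\log(2/\beta)}{k}}+\frac{7\log(2/\beta)}{3(k-1)}.\tag{7}$$

*The discovery sample.* Let $\tilde\sigma_j^2=\operatorname{Var}\hat\Delta_j$ and $L=L_r$. By Bernstein's inequality,
$$|\hat\Delta_j-\Delta_j|\le\tilde\sigma_j\sqrt{2L}+\frac{2L}{3M}$$
with probability at least $1-2e^{-L}$. By (6) in both groups and the triangle inequality, $\tilde\sigma_j\le\hat\sigma_j+2\sqrt L/(M-1)$ with probability at least $1-2e^{-L}$. Since $2\sqrt2+2/3<4$,
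$$P\big(\ell_j(r)>|\Delta_j|\big)\le4e^{-L_r}=\frac{\tau r}{mh_m}.$$

Call $j\in R$ *overstated* if $\ell_j(|R|)>|\Delta_j|$. Let $O$ be the proportion of overstated SNPs in $R$, with $O=0$ for an empty list. We bound $EO$ by the argument of Benjamini and Yekutieli (2005).

Let $r_j$ be the smallest $r\le m$ with $\ell_j(r)>|\Delta_j|$, or $\infty$ if there is none. An overstated SNP has $r_j\le|R|$, so $O\le\sum_j1/r_j$. As $\ell_j(r)$ increases with $r$, we have $P(r_j\le r)\le\tau r/(mh_m)$. Summation by parts gives
$$E\frac1{r_j}=\sum_{r<m}\frac{P(r_j\le r)}{r(r+1)}+\frac{P(r_j\le m)}m\le\frac\tau m,\qquad\text{hence}\quad EO\le\tau.\tag{8}$$
In particular, $O\le2\tau/\alpha$ with probability at least $1-\alpha/2$.

*The reserved controls.* Suppose that $R\ne\emptyset$ and $d>0$, and let $D_R$ be the average of $D_j$ over $R$. By (2), every null SNP in $R$ that is not overstated has $\Gamma D_j\ge d^2$, and all $D_j$ are nonnegative. Therefore
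$$\mathrm{FDP}(R)\le O+\Gamma D_R/d^2 .$$
If $\pi_1,\pi_2,\pi_3$ are the control frequencies of the genotypes $2,1,0$ at SNP $j$, the score of a pair has mean
$$\pi_1\pi_3-\pi_2^2/4=\pi_1-\rho_{1,j}^2=D_j .$$
Given the discovery sample, the variables $U_k+1/4$ are thus i.i.d. in $[0,1]$ with mean $D_R+1/4$. By (7), $D_R\le D^+$ with conditional probability at least $1-\alpha/2$. Combining the two events proves the theorem. ∎

### A.2 Proof of Theorem 2(a)

Take a constant $\tau\le\min(q\alpha/4,\varepsilon/8)$, to be fixed below, and $n=\lfloor\tau N_1/2\rfloor$. Let $R_r$ consist of the $r$ SNPs with the largest $\ell_j(r)$, and let $d_r$ be the smallest of these $r$ values. Put
$$\theta_r=\tau^{-1/2}\big((nr)^{-1/2}+n^{-1}\big)^{1/2}.$$
The list is $R=R_{\hat r}$, where $\hat r$ is the largest $r$ with $d_r\ge\theta_r$. It is empty if there is no such $r$. All limits below are uniform over $\mathcal A(s,\lambda)$ and $j\in\mathcal C$.

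*The list is long.* Let $r_0=\lceil(1-\tau)s\rceil$. Since $s\le m^{1-\kappa}$, we have $L_{r_0}=(1+o(1))\log(m/s)$ and $\lambda\to\infty$. With $a=\rho_0(1-\rho_0)/2$,
$$a/N\le\sigma_j^2\le\tilde\sigma_j^2\le\sigma_j^2/(1-\tau).$$
By Chebyshev's inequality, $\hat\Delta_j/\Delta_j$ and $\hat\sigma_j/\tilde\sigma_j$ tend to 1 in probability. Also $L_{r_0}/(M-1)=o(|\Delta_j|)$, because $\Delta_j^2\ge a\lambda/N$ and $\log m=o(N)$. As $(2+\varepsilon)(1-\tau)\ge2+\varepsilon/2$,
$$\tilde\sigma_j\sqrt{2L_{r_0}}\le(1-2\zeta+o(1))|\Delta_j|,\qquad\text{where }2\zeta=1-(1+\varepsilon/4)^{-1/2}.$$
Hence $P(\ell_j(r_0)\ge\zeta|\Delta_j|)\to1$.

By Markov's inequality, with probability tending to one this inequality fails for at most $\tau s$ SNPs in $\mathcal C$. In that case $d_{r_0}\ge\zeta\sqrt{a\lambda/N}$. On the other hand, $\theta_{r_0}^2=O((Ns)^{-1/2}+N^{-1})$. If $C_0$ is large enough given $\tau$, it follows that $P(\hat r\ge r_0)\to1$.

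*The list is reported.* Condition on a discovery sample with $R\neq\emptyset$. The SNPs are independent and in HWE, so $U_k$ has mean zero and variance at most $1/\hat r$. For a constant $C_\alpha$ depending only on $\alpha$,
$$E|D^+|\le C_\alpha\big((n\hat r)^{-1/2}+n^{-1}\big)\le C_\alpha\tau d^2 .$$
Since $2\tau/\alpha\le q/2$, Markov's inequality bounds the conditional probability of $\mathrm{FDP}^+>q$ by $2\Gamma C_\alpha\tau/q$.

*The list is mostly correct.* Null SNPs have $\Delta_j=0$, so those in $R$ are overstated. By (8), $E\,\mathrm{FDP}(R)\le\tau$. On the event $\hat r\ge r_0$ we have $|R\cap\mathcal C|/s\ge1-\tau-\mathrm{FDP}(R)$. Altogether,
$$\liminf\Pi\ge1-2\tau-2\Gamma C_\alpha\tau/q,$$
which is at least $1-\varepsilon$ for small $\tau$. ∎

### A.3 Proofs of Theorem 2(b) and (c)

Put $\Delta^2=\lambda/(8Nc(1-c))$, which tends to zero. For a set $\mathcal C$, let $P_{\mathcal C}$ be the data distribution in which all alleles are independent. Outside $\mathcal C$ their frequency is $1/2$ in both groups. On $\mathcal C$ it is
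$$\rho_1=\tfrac12-(1-c)\Delta\ \text{ in controls},\qquad\rho_2=\tfrac12+c\Delta\ \text{ in cases}.$$
This arises in a homogeneous population whose penetrance is proportional to the likelihood ratio of the case law to the control law. Since $v_{i,j}\le1/8$, the population belongs to $\mathcal A(s,\lambda)$ for $|\mathcal C|=s$ and large $m$. By passing to subsequences, we may treat the two terms of the maximum in (b) separately.

*The logarithmic barrier.* By monotonicity of $\Pi$ in $\lambda$, assume $\lambda=(2-\varepsilon)\log(m/s)$. Let $R'=R$ if $|R|\le s/(1-q)$ and $R'=\emptyset$ otherwise. Validity gives $P_{\mathcal C}(R'\ne R)\le\alpha$.

Draw $\mathcal C'$ of size $s-1$ uniformly, draw $J$ uniformly outside it, and let $\mathcal C=\mathcal C'\cup\{J\}$. Then $\Pi\le\alpha+P(J\in R')$. With $\Lambda_j=dP_{\mathcal C'\cup\{j\}}/dP_{\mathcal C'}$, a change of measure gives, for every $z>0$,
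$$P(J\in R'\mid\mathcal C')\le P(\Lambda_J>z\mid\mathcal C')+\frac{z\,E_{\mathcal C'}|R'|}{m-s+1}.$$
Under $P_{\mathcal C'\cup\{j\}}$, $\log\Lambda_j$ is a sum of $2N$ independent terms. It has mean $(4+o(1))Nc(1-c)\Delta^2=(1+o(1))\lambda/2$ and variance $O(\lambda)$. For $z=(m/s)^{1-\varepsilon/4}$ both terms on the right tend to zero, so $\limsup\Pi\le\alpha$.

*Stratified populations that imitate $P_{\mathcal C}$.* Fix $\mathcal C$ and write $P=P_{\mathcal C}$. Let $Z=1$ with probability $1/(1+\Gamma)$ and $Z=-1/\Gamma$ otherwise, so that $EZ=0$. For $u\in\mathbb R^{\mathcal C}$ with entries $O(\Delta)$, let all alleles be independent given $Z$, with
$$p_j(Z)=\rho_1+Zu_j\quad(j\in\mathcal C),\qquad p_j(Z)=\tfrac12\quad(j\notin\mathcal C).$$
Let the penetrance vanish for $Z\ne1$. For $Z=1$, let it be proportional to the likelihood ratio of the case law under $P$ to the law in this stratum.

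This ratio involves only the SNPs in $\mathcal C_u=\{j\in\mathcal C:u_j\ne\Delta\}$, so all other SNPs are null. Moreover $\operatorname{Var}w(Z)=\Gamma$, so the population lies in $\mathcal P_\Gamma$. Let $Q_u$ be its data distribution. The cases have the same law under $Q_u$ and $P$. Computing allele by allele in the controls gives
$$E_P\Big[\frac{dQ_u}{dP}\frac{dQ_{u'}}{dP}\Big]=\Big[E\prod_{j\in\mathcal C}\Big(1+\frac{ZZ'u_ju_j'}{\rho_1(1-\rho_1)}\Big)^2\Big]^{N_1}\le\exp\big(C_1N\langle u,u'\rangle^2\big).\tag{9}$$
Here $Z'$ is an independent copy of $Z$, and $C_1$ depends only on $\Gamma$. The inequality uses $1+y\le e^y$ and Hoeffding's lemma for the bounded, centred variable $ZZ'$.

*Part (c).* For $j\in\mathcal C$, take $u_j=\Delta$ and all other entries zero. Then $j$ is null under $Q_u$, so $Q_u(j\in R)\le\alpha$. By (9), $1+\chi^2(Q_u\|P)\le\exp(C_1N\Delta^4)$, and $N\Delta^4=O(c_0^2)$. For small $c_0$ we obtain $P(j\in R)\le\alpha+\varepsilon$. Averaging over $j\in\mathcal C$ proves (c).

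*The barrier $\sqrt{N/s}$.* Now $x:=Ns\Delta^4=O(c_0^2)$. Put $\phi=(1-q)\varepsilon/6$ and draw independently
$$u_j=\begin{cases}\Delta&\text{with probability }1-\phi,\\-\Delta(1-\phi)/\phi&\text{with probability }\phi.\end{cases}$$
Let $Q$ be the resulting mixture of the $Q_u$, and let $Q^j$ be the mixture conditional on $j\in\mathcal C_u$.

For two independent draws from either mixing law, $\langle u,u'\rangle$ is a constant of modulus at most $\Delta^2/\phi^2$ plus a sum $S$ of at most $s$ independent centred terms, each bounded by $\Delta^2/\phi^2$. The sum is sub-Gaussian, so that $Ee^{yS^2}\le(1-2ys\Delta^4/\phi^4)^{-1/2}$ for $y\ge0$ whenever the bracket is positive. By (9), both mixtures satisfy
$$1+\chi^2(\,\cdot\,\|P)\le e^{2C_1x/\phi^4}\big(1-4C_1x/\phi^4\big)^{-1/2}.$$
For small $c_0$, $Q$ and all $Q^j$ are therefore within $\varepsilon/4$ of $P$ in total variation.

Let $\mathcal E=\{|R\cap\mathcal C|\ge\varepsilon s/2\}$. For $j\in\mathcal C$, put $y_j=1\{j\in R\}/|R\cap\mathcal C|$ on $\mathcal E$ and $y_j=0$ otherwise. Then $0\le y_j\le2/(\varepsilon s)$ and $\sum_jy_j\le1$. On $\mathcal E$, the false discovery proportion relative to $\mathcal C_u$ satisfies $1-\mathrm{FDP}\le\sum_{j\in\mathcal C_u}y_j$. Under the joint law of $u$ and the data,
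$$E\sum_{j\in\mathcal C_u}y_j=\phi\sum_{j\in\mathcal C}E_{Q^j}y_j\le\phi\Big(1+s\cdot\frac2{\varepsilon s}\cdot\frac\varepsilon4\Big)=\frac{(1-q)\varepsilon}4 .$$
By Markov's inequality, $\mathcal E\cap\{\mathrm{FDP}\le q\}$ has probability at most $\varepsilon/4$. Validity under every $Q_u$ then gives $Q(\mathcal E)\le\alpha+\varepsilon/4$. Hence $P(\mathcal E)\le\alpha+\varepsilon/2$, and $\Pi\le P(\mathcal E)+\varepsilon/2\le\alpha+\varepsilon$. ∎

*Known prevalence (Remark 4).* Let $\log(m/s)\le\lambda\le c_0\sqrt{N/s}$ and fix $K\in(0,1)$. Run the last construction with $2\lambda$ in place of $\lambda$, and with $\Gamma_0>0$ in place of $\Gamma$, where $K(1+\Gamma_0)^2<1$. Truncate every likelihood ratio that defines a penetrance at $1+\Gamma_0$.

We have $s\Delta^2=\sqrt{xs/N}=x/(N\Delta^2)$. This is $O(c_0/\log N)$, by the first expression if $N>m^2$ and by the second otherwise. For one case, each log-likelihood ratio has mean $O(s\Delta^2)$ and is a sum of at most $2s$ independent terms of size $O(\Delta)$. For small $c_0$, Hoeffding's inequality shows that truncation occurs with probability $o(1/N)$.

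All data distributions thus change by $o(1)$ in total variation, and the homogeneous population stays in $\mathcal A(s,\lambda)$. The truncated penetrances can be scaled to have prevalence $K$, and the argument above applies.

### A.4 Proof of Theorem 3

We use the Vapnik–Chervonenkis inequality (Devroye et al., 1996, Theorem 12.5). For $k$ i.i.d. observations and a class of sets with shatter coefficient $S$, the largest deviation of empirical from true probabilities exceeds $y$ with probability at most $8Se^{-ky^2/32}$.

For $|T|=t$, consider the events $\{H\in A,\ H'\in A'\}$, where $A$ and $A'$ have the form $\{a_0+\sum_{j\in T}a_jh_j\ge0\}$. Such half-spaces have VC dimension at most $t+1$. By Sauer's lemma, the events have shatter coefficient at most $S_t^2$.

Sum over both groups and all $T$. With probability at least $1-\alpha\sum_{t\ge1}2^{-t}=1-\alpha$, all these empirical probabilities are within $e_{|T|}$ of their expectations.

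Every $g\in\mathcal G_T$ is a mixture of half-space indicators:
$$g(h)=\int_0^11\Big\{a_0+\sum_{j\in T}a_jh_j\ge y\Big\}\,dy .$$
On the same event, the sample means of $g(H)$, $g(H')$ and $g(H)g(H')$ are therefore accurate to within $e_{|T|}$. Hence
$$|\hat\Delta(g)-\Delta(g)|\le2e_{|T|},\quad|\hat D(g)-D(g)|\le3e_{|T|}\quad\text{for all }T\text{ and }g\in\mathcal G_T.\tag{10}$$

By (10) and Lemma 1, no set of null SNPs is rejected. Applied to $R\setminus\mathcal C$, this gives $|R\setminus\mathcal C|\le V^+(R)$. Comparison with the empty list shows that $V^+(\hat R)\le q|\hat R|$, so $\mathrm{FDP}(\hat R)\le q$. ∎

### A.5 Proof of Theorem 4

Put $\varepsilon_1=\varepsilon\min(q,1-q)$ and $t=\lceil\varepsilon_1s\rceil$. We show that on the event (10), every subset of $\mathcal C$ with at least $t$ elements is rejected. Vectors are indexed by $\mathcal C$. The constants $c_1$ and $b$ below do not depend on $\delta$, which is chosen last.

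*Step 1: directions with little structure.* The matrix $E(p(Z)-\bar p)(p(Z)-\bar p)^\top$ has trace at most $\delta s$. At most $\sqrt\delta\,s$ of its eigenvalues therefore exceed $\sqrt\delta$. Let $\mathcal V$ be spanned by the corresponding eigenvectors and by the possible values of the vector $\bar p$. For small $\delta$, $\dim\mathcal V\le(\sqrt\delta+\delta)s\le t/2$. Every unit vector $a\perp\mathcal V$ satisfies
$$E\big(a^\top p(Z)\big)^2\le\sqrt\delta.\tag{11}$$

*Step 2: generic effects are visible in these directions.* Let $\mathcal M\subset[1/B,1/4]^{\mathcal C}$ be the convex hull of the possible values of $(\bar p_j(1-\bar p_j))_{j\in\mathcal C}$. Define $c_1$ by $24B^2c_1/\sqrt{\varepsilon_1}=(\varepsilon_1/e^2)^2$.

We claim that the following holds outside a set of $\xi$ of probability at most $e^{-\delta s}$. For every $T\subset\mathcal C$ of size $t$ and every $v\in\mathcal M$, there is a unit vector $a\perp\mathcal V$ supported on $T$ with
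$$s^{-1/2}\sum_ja_jv_j\xi_j\ge c_1.\tag{12}$$

Fix $T$ and $v$, and let $r=\lceil t/2\rceil$. Choose an $r\times t$ matrix $A$ with orthonormal rows in $\mathbb R^T\cap\mathcal V^\perp$. By the Cauchy–Binet formula its squared $r\times r$ minors sum to one, so one minor has modulus at least $2^{-t/2}\ge2^{-r}$. The variables $v_j\xi_j$ are independent with densities at most $B^2$. Conditioning on those outside this minor shows that $A(v_j\xi_j)_{j\in T}$ has density at most $(2B^2)^r$.

The unit ball of $\mathbb R^r$ has volume at most $(2\pi e/r)^{r/2}$, and $r\ge\varepsilon_1s/2$. Therefore
$$P\big(\|A(v_j\xi_j)_{j\in T}\|\le2c_1\sqrt s\big)\le\big(24B^2c_1/\sqrt{\varepsilon_1}\big)^r\le(\varepsilon_1/e^2)^t .$$

There are at most $(e/\varepsilon_1)^t$ sets $T$. Since $\mathcal M$ lies in a subspace of dimension at most $\delta s$, it contains a $(c_1/B)$-net in the maximum norm with at most $(3B/c_1)^{\delta s}$ points. Replacing $v$ by the nearest net point moves the vector $s^{-1/2}(v_j\xi_j)_j$ by at most $c_1$ in Euclidean norm. For small $\delta$, the union bound over $T$ and the net is at most
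$$(3B/c_1)^{\delta s}e^{-\varepsilon_1s}\le e^{-\delta s}.$$
Outside this event, the projection of $s^{-1/2}(v_j\xi_j)_{j\in T}$ onto the row space of $A$ has length at least $c_1$, for all $T$ and $v$. Its direction is the required $a$. The exceptional set does not involve $\mu$.

*Step 3: association within strata.* Fix a non-exceptional $\xi$ and an admissible $\mu$. Put
$$\gamma_j=\xi_j/\sqrt s,\qquad\omega=Ef(1-f)\ge1/B,\qquad v_j=E\big[\bar p_j(1-\bar p_j)f(1-f)\big]/\omega .$$
Then $v\in\mathcal M$. Write $p_j=p_j(Z)$. Conditioning on $Z$ and all alleles other than $H_j$ gives
$$E\big[(H_j-p_j)Y\big]=E\big[p_j(1-p_j)\big(f|_{H_j=1}-f|_{H_j=0}\big)\big].$$
By the mean value theorem, the last difference is within $\gamma_j^2$ of $\gamma_jf(1-f)$. Since $p\mapsto p(1-p)$ is 1-Lipschitz on $[0,1]$,
$$\big|E[(H_j-p_j)Y]-\omega v_j\gamma_j\big|\le|\gamma_j|\,E|p_j-\bar p_j|+\gamma_j^2 .$$
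By (i) and $s\ge1/\delta$, the vector of these errors has norm at most $B\sqrt\delta+B^2/\sqrt s\le2B^2\sqrt\delta$.

Given $T\subset\mathcal C$ of size $t$, take $a$ from (12) and set $X=a^\top(H-p(Z))$. For small $\delta$,
$$\operatorname{Cov}(X,Y)\ge\frac{c_1}B-2B^2\sqrt\delta\ge\frac{3c_1}{4B}.$$

*Step 4: a score that stratification cannot explain.* Conditional independence of the SNPs gives $E(X\mid Z)=0$ and $EX^4\le1$. Let $b=8B(1+\sqrt\Gamma)/c_1$, and let $\psi$ be $a^\top H$ clipped to $[-b,b]$. Then
$$|\psi-X|\le|a^\top p(Z)|+X^2/b .$$
By (11), $\|\psi-X\|_2\le\delta^{1/4}+1/b\le2/b$ for small $\delta$. It follows that
$$\operatorname{Var}E(\psi\mid Z)\le\frac4{b^2},\qquad\operatorname{Cov}(\psi,Y)\ge\frac{3c_1}{4B}-\frac2b\ge\frac{c_1}{2B}.$$
The function $g=(\psi+b)/(2b)$ belongs to $\mathcal G_T$. It has $D(g)\le b^{-4}$ by Lemma 1, and $\Delta(g)=\operatorname{Cov}(g(H),Y)/K\ge c_1/(4Bb)$. By the choice of $b$,
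$$\Delta(g)-\sqrt{\Gamma D(g)}\ge\frac{c_1}{8Bb}.\tag{13}$$

*Step 5: conclusion.* Let $e_*=\max_{k\le s}e_k$. For $k\le s$ we have $\binom mk\le(em/s)^s$ and $S_k\le(eN_*/(s+1))^{s+1}$. Condition (ii) thus gives $e_*^2\le C\delta\log(e/\delta)$, with $C$ depending only on $\alpha$. Choose $\delta$ so small that
$$4e_*+\sqrt{6\Gamma e_*}<\frac{c_1}{8Bb}.$$

Any $T'\subset\mathcal C$ with at least $t$ elements contains a set $T$ of size $t$, and $\mathcal G_T\subset\mathcal G_{T'}$. On the event (10), which has probability at least $1-\alpha$, inequality (13) implies (4) for $T'$. Hence $V^+(\mathcal C)\le t-1\le\varepsilon_1s$.

On the same event, Theorem 3 and the definition of $\hat R$ give
$$q|\hat R|-|\hat R\setminus\mathcal C|\ \ge\ q|\hat R|-V^+(\hat R)\ \ge\ qs-\varepsilon_1s .$$
Substituting $|\hat R|=s-|\mathcal C\setminus\hat R|+|\hat R\setminus\mathcal C|$ yields
$$q\,|\mathcal C\setminus\hat R|+(1-q)\,|\hat R\setminus\mathcal C|\le\varepsilon_1s .$$
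The total number of errors is therefore at most $\varepsilon s$. ∎
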